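# Nonparametric identification of bidirectional causal effects between binary outcomes from continuous instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback between binary outcomes is often modelled through latent liabilities that act linearly on each other and have normal errors. We show that continuous instruments make both restrictions unnecessary. We consider any number of liabilities, linked additively by unknown smooth effect functions under a regularity condition that ensures a unique equilibrium. The instruments enter linearly, have full support and are independent of the errors, whose joint law is unknown. Suppose that the characteristic function of the errors has no zeros, or that the effect functions are restricted to have linear tails. Under the exclusion restriction, the marginal risks of the outcomes then identify every effect function on the whole line, up to the units of the liabilities. The conclusion can fail when both conditions are dropped. We also find the exact identified set without the exclusion restriction. If the effects level off at low liability, they remain identified even when every instrument is invalid. Finally, for contractive systems with valid instruments, we construct an estimator that does not estimate the error law. It attains the minimax rate $(\log n)^{-1/2}$ when the errors have bounded moments and are at most as smooth as a normal law, and the instrument density has a polynomial lower bound.

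*Key words and phrases:* Bidirectional causal inference; Blind deconvolution; Instrumental variables; Liability threshold model; Nonparametric identification.

## 1. Introduction

Many pairs of conditions aggravate each other. Diabetes and heart disease are one example, and insomnia and depression are another. Such conditions are usually recorded as diagnoses, although the interaction takes place between degrees of severity. The liability threshold model (Falconer, 1965) expresses this by treating a diagnosis as the sign of an unobserved continuous variable. The scientific question is then how each liability responds to the other. The response need not be linear: mild disease may have no effect, and the effect of severe disease may saturate.

Unmeasured confounding makes this question difficult, and instrumental variables (IVs) are the standard remedy. Xie et al. (2024) and Mo and Zhao (2026) identified linear bidirectional effects in Mendelian randomization with invalid instruments. For nonlinear systems, Matzkin (2008) and Berry and Haile (2018) established nonparametric identification of simultaneous equations. Their arguments start from the joint density of continuous outcomes given the instruments.

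That density is not available for binary outcomes. The usual remedy is to recover it first from additional large-support regressors that shift the threshold (Lewbel, 2000; Matzkin, 2012). An ordinary instrument cannot serve this purpose directly, because its effect passes through the unknown feedback loop. Simultaneous Probit models (Mallar, 1977; Heckman, 1978) instead impose linearity and normality. Burgess and Labrecque (2018) explained why an IV analysis of a dichotomized exposure should be read as an analysis of the underlying liability. Schennach (2013) identified a nonlinear regression on a latent variable with unknown error laws, using two continuous responses and mutually independent errors.

The closest work is Deng, Shuai and Luo (2026). They identified linear effects between two liabilities from a pair of IVs and two marginal Probit regressions. Their main result takes the errors to be normal and independent, and they treat error correlation and direct effects of the instruments through sensitivity parameters. We ask whether the same two marginal regressions determine the effects when the effect functions and the confounding law are both unknown. To our knowledge, this has not been established even for two outcomes.

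This paper makes three contributions.

First, we give a positive answer for additive networks of any size with regular feedback and valid, linearly entering instruments of full support (Theorem 1). It suffices that the error characteristic function has no zeros, or that the effects are restricted to have linear tails. No liability is ever observed, the errors may be arbitrarily dependent, and no moments are required.

Second, we examine these assumptions. Without either of the two conditions, a periodic effect can be indistinguishable from pure confounding (Proposition 1). Without the exclusion restriction (ER), we give the identified set exactly (Proposition 2). It reduces to a point, up to units, if the effects level off at low liability (Corollary 3).

Third, for contractive systems with valid instruments, we construct a plug-in estimator and bound its error. We show that it is minimax rate optimal over a class of error laws that includes normal laws, when the instrument density has a polynomial lower bound (Theorem 2).

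Section 2 gives the model, the assumptions and the identification theorem. Section 3 contains the sensitivity analysis, Section 4 treats estimation, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Notation and Framework

### 2.1 Binary bidirectional model

Let $X$ and $Y$ be binary outcomes with liabilities $X^\circ$ and $Y^\circ$, and let $Z_1,Z_2$ be instruments. We consider

$$
\begin{aligned}
X^\circ&=f_{y\to x}(Y^\circ)+\mu_1Z_1+\delta Z_2+U_1, & X&=\mathbb I(X^\circ>0),\\
Y^\circ&=f_{x\to y}(X^\circ)+\eta Z_1+\mu_2Z_2+U_2, & Y&=\mathbb I(Y^\circ>0).
\end{aligned}\tag{2.1}
$$

The effect functions $f_{y\to x}$ and $f_{x\to y}$ are unknown. Dependence between $U_1$ and $U_2$ represents unmeasured confounding. Linear effect functions and normal errors give the model of Deng, Shuai and Luo (2026).

We work with the version for $d\ge2$ outcomes:

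$$
X_i^\circ=\sum_{j\ne i}f_{j\to i}(X_j^\circ)+(MZ)_i+U_i,\qquad X_i=\mathbb I(X_i^\circ>0),\qquad i=1,\dots,d. \tag{2.2}
$$

Here $Z,U\in\mathbb R^d$ and $M$ is a $d\times d$ matrix. Intercepts are absorbed into $U$, so that $f_{j\to i}(0)=0$. Observed covariates can be handled by conditioning and are suppressed.

A *structure* consists of the effect functions $f$, the matrix $M$ and the law of $U$. It satisfies the *ER* if $M$ is diagonal. We mark the components of a competing structure with tildes.

Binary data cannot determine the unit of a liability. We say that $(f,M)$ and $(\tilde f,\tilde M)$ *agree up to units* if, for some $a_1,\dots,a_d>0$,

$$
\tilde M=\operatorname{diag}(a_1,\dots,a_d)M,\qquad \tilde f_{j\to i}(a_jt)=a_if_{j\to i}(t)\quad\text{for all }t\text{ and }i\neq j. \tag{2.3}
$$

### 2.2 Assumptions

**Assumption 1 (Instruments).** (i) $Z$ is independent of $U$, and $M$ is invertible. (ii) $Z$ has a positive density on $\mathbb R^d$.

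Let $F(x)$ be the matrix with zero diagonal and entries $F_{ij}(x)=f'_{j\to i}(x_j)$.

**Assumption 2 (Regular feedback).** The effect functions are continuously differentiable with bounded derivatives. There are an invertible matrix $P$ and a constant $c>0$ such that $G(x)=P\{I-F(x)\}$ satisfies

$$G_{jj}(x)-\sum_{i\ne j}|G_{ij}(x)|\ge c\qquad\text{for all }x\text{ and }j.$$

The matrix $P$ need not be known, and it may differ between structures. Section A.1 shows that Assumption 2 gives a unique equilibrium. It also shows that, for continuously differentiable effects with bounded derivatives, the assumption holds in each of the following cases.

1. The effects are linear and $I-F$ is invertible.
2. We have $d=2$, and $f'_{x\to y}(x)f'_{y\to x}(y)$ is bounded away from one. This is the nonlinear form of the usual condition $\beta_{x\to y}\beta_{y\to x}\ne1$.
3. The system is *contractive*: $|f'_{j\to i}|\le L_{ij}$ for a nonnegative matrix $L$ with zero diagonal and spectral radius below one. This includes every acyclic network.

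**Assumption 3.** At least one of the following holds.

(i) The characteristic function of the true error vector $U$ has no zeros.

(ii) The true and the competing effect functions are affine on $(-\infty,-a]$ and on $[a,\infty)$ for some finite $a$, which need not be known.

Part (i) places no condition on the competing structure. It covers normal laws with any covariance, their scale mixtures such as the multivariate $t$, and all infinitely divisible laws. Part (ii) places no condition on either error law. It covers natural cubic splines with any number and placement of knots.

We now put the model in reduced form. Let $e_j$ be the $j$th unit vector, let $\varepsilon=M^{-1}U$, and define

$$
g_j(t)=M^{-1}\Big\{te_j-\sum_{i\ne j}f_{j\to i}(t)e_i\Big\},\qquad \Psi(x)=\sum_{j=1}^d g_j(x_j).
$$

We call $g_j$ the $j$th *liability curve*. It records all the effects that leave liability $j$. Model (2.2) reads $\Psi(X_1^\circ,\dots,X_d^\circ)=Z+\varepsilon$. With $\lambda=\Psi^{-1}$ and $A_j=\{s:\lambda_j(s)>0\}$, the marginal risks are

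$$
p_j(z)=\operatorname{pr}(X_j=1\mid Z=z)=\operatorname{pr}(z+\varepsilon\in A_j).
$$

Thus the data show $d$ unknown regions, each blurred by the same unknown law.

### 2.3 Identification

**Theorem 1.** *Let the true structure and a competing structure satisfy Assumptions 1 and 2, and let Assumption 3 hold. Suppose that they give the same marginal risks $p_1,\dots,p_d$.*

*(a) The liability curves coincide. That is, there are increasing, continuously differentiable bijections $\tau_j$ of $\mathbb R$, with $\tau_j(0)=0$, such that $\tilde g_j\{\tau_j(t)\}=g_j(t)$ for all $t$.*

*(b) If both structures satisfy the ER, then $(f,M)$ and $(\tilde f,\tilde M)$ agree up to units.*

*(c) If the structures also give the same joint law of $(X_1,\dots,X_d)$ given $Z$, then $M^{-1}U$ and $\tilde M^{-1}\tilde U$ have the same law.*

The proof is in Section A. Part (b) identifies the causal graph and each effect function at every level of liability, although only signs are observed. It uses the marginal risks alone. The outcomes may therefore be recorded in separate samples from the same population, provided that each sample contains $Z$.

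With part (c), the confounding law is identified as well. Under the ER in Model (2.1), so is the interventional risk

$$
\operatorname{pr}\{Y=1\mid \mathrm{do}(X^\circ=x),Z=z\}=\operatorname{pr}\{f_{x\to y}(x)+\mu_2z_2+U_2>0\}.
$$

This risk does not depend on the units when $x$ is specified as a quantile of $X^\circ$.

The proof starts from the identity

$$
\operatorname{pr}(X_j^\circ>t\mid Z=z)=p_j\{z-g_j(t)\}. \tag{2.4}
$$

Moving the instruments along the $j$th curve has the same effect as moving the $j$th threshold. Any candidate curves therefore assign a distribution to each liability. Because $\Psi$ is additive, these marginal distributions are enough to check the structural equation on average. The resulting restriction involves the error law only through an additive constant, and the main work is to show that only the true curves satisfy it.

Three ingredients have precedents. Integrating a binary regression to obtain a latent mean is the device of Lewbel (2000). Eliminating a common unknown blur between channels is the cross-relation idea of Xu et al. (1995). The use of Wiener's theorem to obtain completeness is standard (Mattner, 1993).

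## 3. Sensitivity Analysis

### 3.1 Sensitivity analysis for Assumptions 1 and 3

We first show that Assumption 3 cannot simply be removed.

**Proposition 1.** *Let $M=I$, and let $f$ satisfy Assumption 2 with every $f_{j\to i}$ of period one. Let $S$ be uniform on $[0,1)^d$, let $S'$ be uniform on $\Psi([0,1)^d)$, and let $\varepsilon_0$ be any random vector independent of both. Then the following structures give the same joint law of the outcomes at every value of $Z$:*

- *effects $f$ and errors $\varepsilon_0-S$;*
- *no effects and errors $\varepsilon_0-S'$.*

A periodic effect can thus be mimicked exactly by confounding. Taking $\varepsilon_0$ normal shows that smooth, positive error densities do not prevent this. The example also shows that Assumption 3(ii) must restrict both structures.

The full support condition can be removed when the errors contain a normal component.

**Corollary 1.** *Suppose that each of $U$ and $\tilde U$ is the sum of a nonsingular normal vector and an independent random vector. Then Theorem 1 remains true when Assumption 1(ii) is weakened to require a positive density only on some nonempty open set.*

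In particular, bounded continuous instruments suffice for normal errors with unknown nonsingular covariance.

### 3.2 Sensitivity analysis for the ER assumption

Theorem 1(a) does not use the ER. The matrix $M$ is therefore the only remaining source of ambiguity, and we can describe that ambiguity exactly.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $\tilde M$ be invertible. A competing structure with matrix $\tilde M$ that satisfies these assumptions and reproduces the observed law exists if and only if*

$$\inf_t\,\{\tilde Mg_j'(t)\}_j>0\qquad\text{for every }j. \tag{3.1}$$

*It is then unique. Its errors have the law of $\tilde MM^{-1}U$, and its effect functions are given by*

$$\tilde f_{j\to i}\big[\{\tilde Mg_j(t)\}_j\big]=-\{\tilde Mg_j(t)\}_i. \tag{3.2}$$

For example, take $\mu_1=\mu_2=1$ in Model (2.1), and suppose that effects $f^0$ fit the data with $\eta=\delta=0$. For sensitivity parameters $(\eta,\delta)$ with $\eta\delta\neq1$ that satisfy (3.1), the effects are

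$$
f_{x\to y}\{t-\delta f^0_{x\to y}(t)\}=f^0_{x\to y}(t)-\eta t,\qquad
f_{y\to x}\{t-\eta f^0_{y\to x}(t)\}=f^0_{y\to x}(t)-\delta t .
$$

A direct effect of an instrument transforms each graph linearly, so it cannot straighten a bend.

**Corollary 2.** *Let Assumptions 1–3 hold, without the ER. The observed law is compatible with the hypothesis that $X_j^\circ$ affects no other liability if and only if every true $f_{j\to i}$, $i\ne j$, is linear.*

The ambiguity disappears under a shape restriction that is natural for diseases: changes in liability far below the diagnostic threshold have a vanishing effect on other conditions.

**Corollary 3.** *Under the conditions of Theorem 1, suppose that $f'_{j\to i}(t)\to0$ and $\tilde f'_{j\to i}(t)\to0$ as $t\to-\infty$, for all $i\ne j$. Then $(f,M)$ and $(\tilde f,\tilde M)$ agree up to units. No exclusion restriction is needed.*

Every instrument may here act directly on every liability, and these direct effects are identified too. The argument is a form of identification at infinity (Chamberlain, 1986), applied on the latent scale. Corollaries 2 and 3 both rely on the instruments entering (2.2) linearly. Section B proves the results of this section.

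## 4. Estimation

In this section the instruments are valid and have known signs, and we choose units so that $M=I$. Any other known $M$ is handled by replacing $Z$ with $MZ$.

Fix a known nonnegative matrix $L$ with zero diagonal and spectral radius below one. Let $\mathcal F$ be the set of continuously differentiable $f$ with $f_{j\to i}(0)=0$ and $|f'_{j\to i}|\le L_{ij}$. For $\tilde f\in\mathcal F$, define

$$
m(z;\tilde f)=\sum_{j=1}^d\int_{\mathbb R}\big[p_j\{z-\tilde g_j(t)\}-\mathbb I(t<0)\big]\,\tilde g_j'(t)\,dt-z. \tag{4.1}
$$

When $U$ has a mean, (2.4) shows that $m(z;f)=E(U)$ for all $z$. We therefore look for effects that make $m$ constant. Let $w(z)=(1+|z|)^{-d-2}$ and choose $\rho\ge1$.

1. Fit regressions $\hat p_j:\mathbb R^d\to[0,1]$ of each $X_j$ on $Z$.
2. Obtain $\hat m$ from (4.1) by substituting $\hat p_j$ and integrating only over $|t|\le\rho$.
3. Choose $\hat f\in\mathcal F$ that minimizes, to within $1/\rho$, the criterion
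$$\hat Q(\tilde f)=\inf_{b\in\mathbb R^d}\int|\hat m(z;\tilde f)-b|\,w(z)\,dz .$$

Fix $R\ge1$ and write

$$
\ell(\hat f,f)=\max_{i\ne j}\sup_{|t|\le R}|\hat f_{j\to i}(t)-f_{j\to i}(t)|,\qquad
\Delta=\max_j\int|\hat p_j-p_j|\,w,\qquad
\omega(T)=\min_{|\theta|\le T}|Ee^{\mathrm i\theta\cdot U}|.
$$

**Theorem 2.** *Suppose that $M=I$, $f\in\mathcal F$, $Z$ is independent of $U$, and $E|U|^{d+2}\le\kappa$.*

*(a) There is a constant $C$, depending only on $(d,L,\kappa,R)$, such that for every $T\ge1$ with $\omega(T)>0$,*

$$
\ell(\hat f,f)\le C\Big\{\frac1T+\frac{T^d}{\omega(T)^{d+3}}\Big(\rho^{d+3}\Delta+\frac1\rho\Big)\Big\}. \tag{4.2}
$$

*(b) Let $\mathcal P_\kappa$ be the class of such models in which $|Ee^{\mathrm i\theta\cdot U}|\ge\kappa^{-1}e^{-\kappa|\theta|^2}$ for all $\theta$, and $Z$ has a density at least $\kappa^{-1}(1+|z|)^{-\kappa}$. Suppose that $L\ne0$ and $\kappa$ is sufficiently large. For $n$ independent observations of $(Z,X_1,\dots,X_d)$, as $n\to\infty$,*

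$$
\inf_{\check f}\sup_{\mathcal P_\kappa}E\,\ell(\check f,f)\asymp(\log n)^{-1/2},
$$

*where the infimum is over all estimators. The estimator $\hat f$ attains this rate with histogram regressions and a suitable $\rho$.*

The proof is in Section C. By (4.2), $\hat f$ is consistent in this setting under Assumption 3(i) whenever $\rho\to\infty$ and $\rho^{d+3}\Delta\to0$ in probability. If $\Delta$ decays polynomially in $n$ and $\omega$ has a polynomial lower bound, as for Laplace errors, then (4.2) gives a polynomial rate. The logarithmic rate in part (b) is of the kind familiar from normal deconvolution (Fan, 1991).

## 5. Summary

In an additive liability model with regular feedback and valid continuous instruments, binary outcomes determine the nonlinear effect functions and the confounding law up to units, under either part of Assumption 3. Without the ER the liability curves are still identified, and effects that level off at low liability can be recovered from them.

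The results have limits. They require as many continuous instruments as outcomes, so they do not cover the binary stroke instrument in the application of Deng, Shuai and Luo (2026). The effects act through the liabilities and not through the diagnoses themselves. The estimator assumes a known $M$, and we have not studied it numerically. Unknown nonlinear instrument effects, and interactions among three or more liabilities, are left open.

## Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that may change from line to line. We write $B=PM$, so that $Bg_j'(x_j)$ is the $j$th column of $G(x)$, and $\Sigma_j=\{s:\lambda_j(s)=0\}$.

### A. Proof of Theorem 1

#### A.1 Preliminaries

**Lemma 1.** *Under Assumption 2, with $M$ invertible, the following hold.*

*(a) $\Psi$ is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^d$.*

*(b) There is $c_0>0$ such that, for all $s$ and all $v$ with $v_j\ge\sum_{i\ne j}|v_i|$,*

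$$\{B^{-\top}\nabla\lambda_j(s)\}\cdot v\ \ge\ c_0\Big(v_j-\sum_{i\ne j}|v_i|\Big). \tag{A.1}$$

*(c) The function $t\mapsto\lambda_j\{s-g_j(t)\}$ has derivative at most $-c$ and vanishes at $t=\lambda_j(s)$. Hence $s-g_j(t)\in A_j$ if and only if $t<\lambda_j(s)$, which gives (2.4).*

*Proof.* (a) We have $B\{\Psi(x)-\Psi(x')\}=\bar G(x-x')$, where the $j$th column of $\bar G$ is the average of $Bg_j'$ between $x_j'$ and $x_j$. Averaging preserves the inequality in Assumption 2, so $\|\bar Gv\|_1\ge c\|v\|_1$. Thus $\Psi$ is bi-Lipschitz with invertible derivative. Its image is open and closed, and so equals $\mathbb R^d$.

(b) Let $q=B^{-\top}\nabla\lambda_j(s)$ and $G=G\{\lambda(s)\}$. Then $q^\top G=e_j^\top$. Let $k$ maximize $|q_k|$. By diagonal dominance, $(q^\top G)_k$ is nonzero and has the sign of $q_k$. Hence $k=j$ and $q_j=\max_i|q_i|$. Also $1=(q^\top G)_j\le Cq_j$. These two facts give (A.1).

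(c) Apply (A.1) at the point $s-g_j(t)$ with $v=Bg_j'(t)$ to bound the derivative. At $t=\lambda_j(s)$ we have $s-g_j(t)=\sum_{k\ne j}g_k\{\lambda_k(s)\}\in\Sigma_j$. ∎

We next verify the three cases listed after Assumption 2. In case 1, take $P=(I-F)^{-1}$. In case 3, take $P=\operatorname{diag}(u)$ with $u^\top=\mathbf 1^\top(I-L)^{-1}$. Then $u_j\ge1$ and $u_j-\sum_iu_iL_{ij}=1$.

In case 2, the two columns of $I-F$ range over sets whose closures are compact segments. The lines spanned by points of these segments form two disjoint closed arcs of the projective line. Choose a line in each of the two gaps, and linear forms $l_1,l_2$ vanishing on these lines. After changing signs and order, both forms are positive on the first segment, and $l_1>0>l_2$ on the second. Let $P$ have rows $(l_1+l_2)/2$ and $(l_1-l_2)/2$. The two dominance margins are then $\min(l_1,l_2)$ and $\min(l_1,-l_2)$, which are bounded away from zero.

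We use Wiener's theorem in the following form. It is Theorem 9.3 of Rudin (1991), applied to the convolution of $\nu$ with a normal density.

**(W)** *Let $\Theta$ be bounded and measurable, and let $\nu$ be a finite signed measure with $\int\Theta(z+u)\,\nu(du)=0$ for almost every $z$. Then the distributional Fourier transform of $\Theta$ vanishes on the open set where $\int e^{\mathrm i\theta\cdot u}\nu(du)\ne0$.*

#### A.2 Proof of parts (a) and (b)

We show that $A_j=\tilde A_j$ for every $j$.

**Step 1: the regions agree up to a bounded distance.** Let $K$ be a Lipschitz constant for $\Psi,\tilde\Psi,\lambda,\tilde\lambda$. Choose $r>0$ such that $|\varepsilon|\le r$ and $|\tilde\varepsilon|\le r$ each have probability above $1/2$.

Then $\lambda_j(z)>Kr$ implies $p_j(z)>1/2$, while $\tilde\lambda_j(z)<-Kr$ implies $\tilde p_j(z)<1/2$. Since $p_j=\tilde p_j$ almost everywhere, the open set $\{\lambda_j>Kr,\ \tilde\lambda_j<-Kr\}$ is empty.

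If $\lambda_j(s)\ge0$, the point $s'=\Psi\{\lambda(s)+2Kre_j\}$ satisfies $\lambda_j(s')>Kr$ and $|s'-s|\le2K^2r$. Hence $\tilde\lambda_j(s)\ge-Kr-2K^3r$. In the same way, $\lambda_j(s)\le0$ implies $\tilde\lambda_j(s)\le Kr+2K^3r$.

By Lemma 1(c) for the competing structure, there is therefore a constant $R_1$ such that, for all $s$,

$$
\lambda_j\{s-\tilde g_j(t)\}\ 
\begin{cases}>0,& t<\tilde\lambda_j(s)-R_1,\\ <0,& t>\tilde\lambda_j(s)+R_1.\end{cases} \tag{A.2}
$$

**Step 2: eliminating the competing error law.** Define

$$
\Theta(s)=\sum_j\int\big(\mathbb I_{A_j}-\mathbb I_{\tilde A_j}\big)\{s-\tilde g_j(t)\}\,\tilde g_j'(t)\,dt .
$$

By (A.2) and Lemma 1(c), $\Theta$ is bounded. For $h\in\mathbb R^d$, put

$$
J_h(s)=\sum_j\int\big[\mathbb I_{A_j}\{s+h-\tilde g_j(t)\}-\mathbb I_{A_j}\{s-\tilde g_j(t)\}\big]\,\tilde g_j'(t)\,dt,
$$

and define $\tilde J_h$ in the same way with $\tilde A_j$ in place of $A_j$. Lemma 1(c) gives

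$$\tilde J_h(s)=\tilde\Psi\{\tilde\lambda(s+h)\}-\tilde\Psi\{\tilde\lambda(s)\}=h.$$

Consequently $J_h(s)=\Theta(s+h)-\Theta(s)+h$.

The integrands in $J_h$ and $\tilde J_h$ are bounded and vanish outside intervals of length $2R_1+K|h|$. Fubini's theorem and the equality of the risks give, for almost every $z$,

$$
EJ_h(z+\varepsilon)=\sum_j\int\big[p_j\{z+h-\tilde g_j(t)\}-p_j\{z-\tilde g_j(t)\}\big]\tilde g_j'(t)\,dt=E\tilde J_h(z+\tilde\varepsilon)=h .
$$

Thus every translation leaves $z\mapsto E\Theta(z+\varepsilon)$ unchanged almost everywhere. For some constant vector $b$, we obtain

$$E\{\Theta(z+\varepsilon)-b\}=0\qquad\text{for almost every }z. \tag{A.3}$$

**Step 3: the derivative of $\Theta$.** Define

$$
H_j(x)=\tilde g_j(x_j)+\sum_{k\ne j}g_k(x_k),\qquad n_j(x)=|\det D\Psi(x)|\,\nabla\lambda_j\{\Psi(x)\}.
$$

Up to a fixed sign, $n_j$ is the cofactor vector of the columns $g_k'(x_k)$, $k\ne j$. It therefore does not depend on $x_j$, and

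$$\det DH_j(x)=\pm\, n_j(x)\cdot\tilde g_j'(x_j). \tag{A.4}$$

When $\Sigma_j$ is parametrized by $\sum_{k\ne j}g_k(x_k)$, the vector $n_j$ is the inward unit normal of $A_j$ multiplied by the surface element.

If $s=H_j(x)$, then $s-\tilde g_j(x_j)\in\Sigma_j$, so (A.2) gives $|x_j-\tilde\lambda_j(s)|\le R_1$. The other coordinates of $x$ are those of $\lambda\{s-\tilde g_j(x_j)\}$. Hence

$$|x|\le C\{1+|H_j(x)|\}. \tag{A.5}$$

We may thus define a matrix-valued tempered distribution by

$$
N(\varphi)=\sum_j\int_{\mathbb R^d}\varphi\{H_j(x)\}\,\tilde g_j'(x_j)\,n_j(x)^\top dx .
$$

We claim that, for every Schwartz function $\varphi$,

$$-\int\Theta\,\nabla\varphi^\top=N(\varphi)-I\int\varphi. \tag{A.6}$$

By continuity it suffices to take $\varphi$ smooth with compact support. For fixed $t$, the divergence theorem gives

$$
-\int\mathbb I_{A_j}\{s-\tilde g_j(t)\}\nabla\varphi(s)\,ds=\int_{\mathbb R^{d-1}}\varphi\{H_j(x)\}\,n_j(x)\,dx_{-j}\Big|_{x_j=t}.
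$$

Both sides vanish for large $|t|$. So the terms of $\Theta$ involving the $A_j$ contribute $N(\varphi)$. Since $\int\nabla\varphi=0$, the terms involving the $\tilde A_j$ contribute

$$
\int\sum_j\int\big[\mathbb I\{t<\tilde\lambda_j(s)\}-\mathbb I(t<0)\big]\tilde g_j'(t)\,dt\ \nabla\varphi(s)^\top ds=\int s\,\nabla\varphi(s)^\top ds=-I\int\varphi .
$$

This proves (A.6).

**Step 4: $\Theta$ is constant almost everywhere.** Under Assumption 3(i), this follows at once from (A.3) and (W).

Suppose instead that Assumption 3(ii) holds. Every characteristic function is nonzero near the origin. By (A.3) and (W), the Fourier transform of $\Theta-b$ vanishes near the origin. Fix a Schwartz function $\varphi$ whose Fourier transform has compact support, and let $\varphi_r(s)=\varphi(rs)$. By (A.6),

$$\Phi(r)=N(\varphi_r)-r^{-d}I\int\varphi$$

vanishes for all small $r>0$. We show that $\Phi$ is real analytic on $(0,\infty)$.

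Split each integral in $N$ into $3^d$ boxes by cutting every coordinate at $\pm a$. Consider a box with $k$ unbounded coordinates. Let $t\in[0,\infty)^k$ collect their distances from $[-a,a]$, and let $y\in[-a,a]^{d-k}$ collect the other coordinates. Because the tails are affine, on this box

$$H_j(x)=h(y)+\Lambda t,\qquad \tilde g_j'(x_j)n_j(x)^\top=V(y),$$

for a constant matrix $\Lambda$ and bounded functions $h$ and $V$. By (A.5) and scaling, $|\Lambda t|\ge c|t|$ on $[0,\infty)^k$. The contribution of the box to $N(\varphi_r)$ is

$$
r^{-k}\int V(y)\,\Gamma\{rh(y)\}\,dy,\qquad\text{where }\ \Gamma(u)=\int_{[0,\infty)^k}\varphi(u+\Lambda t)\,dt .
$$

By the Paley–Wiener theorem, $\varphi$ is entire and decays faster than any power, uniformly over bounded imaginary parts. Hence $\Gamma$ is entire, and the contribution is analytic in $r>0$.

It follows that $\Phi(1)=0$. Such functions $\varphi$ are dense in the Schwartz space, so (A.6) shows that $\Theta$ has zero derivative.

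In both cases, $\Theta$ is constant almost everywhere, and

$$N(\varphi)=I\int\varphi\qquad\text{for every Schwartz function }\varphi. \tag{A.7}$$

**Step 5: each path $t\mapsto s-\tilde g_j(t)$ crosses $\Sigma_j$ exactly once.** Multiply (A.7) by $\tilde B$ on the left and $B^{-1}$ on the right, and take the trace. By (A.1) and Assumption 2 for the competing structure,

$$
\operatorname{tr}\big(\tilde B\,\tilde g_j'\,n_j^\top B^{-1}\big)=|\det D\Psi|\,(B^{-\top}\nabla\lambda_j)\cdot(\tilde B\tilde g_j')\ge c .
$$

For $\varphi\ge0$ all $d$ terms are nonnegative, so

$$\int\varphi\{H_j(x)\}\,dx\le C\int\varphi .$$

Therefore $\operatorname{vol}(\mathcal K)\le C\operatorname{vol}\{H_j(\mathcal K)\}$ for every compact set $\mathcal K$. If $DH_j$ were singular at some point, a ball of radius $r$ about that point would have an image of volume $o(r^d)$. This is impossible, so $DH_j$ is nonsingular everywhere.

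By (A.4) and continuity, $n_j\cdot\tilde g_j'$ has one strict sign on $\mathbb R^d$. Thus the derivative of $t\mapsto\lambda_j\{s-\tilde g_j(t)\}$ has the same strict sign at every zero, and there is at most one zero. By (A.2) there is exactly one, which we call $\xi_j(s)$, and

$$s-\tilde g_j(t)\in A_j\iff t<\xi_j(s). \tag{A.8}$$

The implicit function theorem shows that $\xi_j$ is continuous. Also $\xi_j(0)=0$, since $\tilde g_j(0)=0\in\Sigma_j$.

**Step 6: conclusion.** By (A.8) and Lemma 1(c),

$$\Theta(s)=\sum_j\big[\tilde g_j\{\xi_j(s)\}-\tilde g_j\{\tilde\lambda_j(s)\}\big]=\tilde\Psi\{\xi(s)\}-s .$$

This function is continuous, constant almost everywhere, and zero at the origin. It is therefore zero everywhere, and $\xi=\tilde\lambda$. Setting $t=0$ in (A.8) gives $A_j=\tilde A_j$.

Taking boundaries gives $\Sigma_j=\tilde\Sigma_j$, and so

$$g_j(\mathbb R)=\bigcap_{k\ne j}\Sigma_k=\tilde g_j(\mathbb R).$$

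The map $\tau_j=\tilde\lambda_j\circ g_j$ is a continuously differentiable bijection with $\tilde g_j\circ\tau_j=g_j$ and $\tau_j(0)=0$. Since $A_j=\tilde A_j$, it preserves signs and is therefore increasing. This proves (a).

Now suppose that $\tilde M=\operatorname{diag}(a_1,\dots,a_d)M$ for some nonzero $a_j$, as is the case under the ER. Multiply $\tilde g_j\{\tau_j(t)\}=g_j(t)$ by $\tilde M$. The $j$th coordinate gives $\tau_j(t)=a_jt$, so $a_j>0$. The other coordinates give (2.3). This proves (b). ∎

#### A.3 Proof of part (c)

Let $A=\bigcap_jA_j=\Psi\{(0,\infty)^d\}$, which is common to both structures. Let $\nu$ be the difference between the laws of $\varepsilon$ and $\tilde\varepsilon$. Equality of the joint laws gives $\int\mathbb I_A(z+u)\,\nu(du)=0$ almost everywhere.

Suppose that $\nu\ne0$. By (W), the Fourier transform of $\mathbb I_A$ vanishes on some ball. Take a nonzero Schwartz function $\chi$ whose Fourier transform is supported in a sufficiently small ball about the origin. The Fourier transform $\zeta$ of the integrable function $\chi\mathbb I_A$ then vanishes on a nonempty open set $O$.

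Let $u=B^\top\mathbf 1$. Assumption 2 gives $u\cdot g_j'\ge c$, so $u\cdot s\ge c|s|$ on $A$. Hence $v\cdot s\ge0$ on $A$ for all $v$ near $u$. For such $v$ and $\theta\in O$, the function

$$t\mapsto\zeta(\theta+tv)=\int_Ae^{-\mathrm i(\theta+tv)\cdot s}\chi(s)\,ds$$

is continuous on the closed lower half-plane and holomorphic in its interior. It vanishes on a real interval, so it vanishes identically by Schwarz reflection.

Thus $\zeta$ vanishes on the open set $O+\mathbb Rv$. Repeating the argument with $d$ linearly independent vectors $v$ gives $\zeta\equiv0$. But $\chi$ is real analytic and so is nonzero almost everywhere, and $A$ has positive volume. This contradiction shows that $\nu=0$. ∎

### B. Proofs for Section 3

**Proof of Proposition 1.** Let $\mathcal Q=[0,1)^d$ and $\mathcal D=\Psi(\mathcal Q)$. Periodicity gives $\Psi(x+k)=\Psi(x)+k$ for $k\in\mathbb Z^d$. The sets $\mathcal D+k$ therefore partition $\mathbb R^d$, and $\mathcal D$ has volume one.

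First take $\varepsilon_0=0$ and fix $Z=z$. In the first structure, the vector of integer parts of the liabilities equals $k$ exactly when $z-S\in\mathcal D+k$. In the second, it equals $k$ exactly when $z-S'\in\mathcal Q+k$. Both events have probability $(\mathbb I_{\mathcal Q}*\mathbb I_{\mathcal D})(z-k)$. The integer parts determine the outcomes almost surely, so the outcome laws agree. For general $\varepsilon_0$, condition on it and replace $z$ by $z+\varepsilon_0$. ∎

**Proof of Corollary 1.** As a function of $z$, the probability of any outcome event is the convolution of a bounded function with a nonsingular normal density. It is therefore real analytic. Equality almost everywhere on an open set implies equality on $\mathbb R^d$, which is all that Section A uses. ∎

**Proof of Proposition 2.** Suppose that the competing structure exists. Multiplying $\tilde g_j\circ\tau_j=g_j$ by $\tilde M$ gives $\tau_j=(\tilde Mg_j)_j$ and (3.2). Moreover,

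$$\tau_j'=|g_j'|\big/|\tilde g_j'\circ\tau_j|\ge c,$$

which is (3.1). Theorem 1(c) determines the error law.

Conversely, suppose that (3.1) holds. Then $\tau_j=(\tilde Mg_j)_j$ is an increasing bi-Lipschitz $C^1$ bijection that fixes zero. So (3.2) defines $C^1$ effect functions with bounded derivatives, and $\tilde g_j\circ\tau_j=g_j$. Affine tails are preserved. Since $B\tilde g_j'\circ\tau_j=Bg_j'/\tau_j'$, Assumption 2 holds with $\tilde P=B\tilde M^{-1}$. With $\tilde U=\tilde M\varepsilon$, the competing liabilities are $\tau_j(X_j^\circ)$. They have the same signs as the true liabilities. ∎

**Proof of Corollary 2.** Suppose that $\tilde f_{j\to i}=0$ for all $i\ne j$ in some structure that reproduces the observed law. Then $g_j(\mathbb R)=\tilde g_j(\mathbb R)$ is a line through the origin, so every $f_{j\to i}$ is linear.

Conversely, suppose that every $f_{j\to i}$ is linear, so that $g_j(t)=tg_j'(0)$. The matrix $\tilde M=D\lambda(0)$ satisfies (3.1) by (A.1), and $\tilde Mg_j(t)=te_j$. By (3.2), the corresponding structure has $\tilde f_{j\to i}=0$ for all $i\ne j$. ∎

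**Proof of Corollary 3.** By Theorem 1(a), the vectors $g_j'(t)$ and $\tilde g_j'\{\tau_j(t)\}$ point in the same direction. As $t\to-\infty$, they tend to $M^{-1}e_j$ and $\tilde M^{-1}e_j$, respectively. Hence $M^{-1}e_j=a_j\tilde M^{-1}e_j$ for some $a_j>0$, that is, $\tilde M=\operatorname{diag}(a_1,\dots,a_d)M$. The last paragraph of Section A.2 now gives (2.3). ∎

### C. Proof of Theorem 2

#### C.1 The error bound

All members of $\mathcal F$ satisfy Assumption 2 with the same matrix $P$ and the same constants. For $\tilde f\in\mathcal F$, (A.1) therefore shows that $t\mapsto\lambda_j\{s-\tilde g_j(t)\}$ has derivative at most $-c$. Its unique zero $\xi_j(s)$ is Lipschitz in $s$, uniformly over $\mathcal F$, and (A.8) holds.

The function $\Theta(s)=\tilde\Psi\{\xi(s)\}-s$ is thus uniformly Lipschitz, with $\Theta(0)=0$. By (A.8), $p_j\{z-\tilde g_j(t)\}=\operatorname{pr}\{\xi_j(z+U)>t\}$. Hence

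$$m(z;\tilde f)=E\Theta(z+U)+E(U). \tag{C.1}$$

*The criterion.* Let $Q$ be the criterion with $m$ in place of $\hat m$. When $\tilde f=f$ we have $\Theta=0$, so $Q(f)=0$.

Since $w(z+u)\le(1+|u|)^{d+2}w(z)$, replacing $p_j$ by $\hat p_j$ on $|t|\le\rho$ contributes at most $C\rho^{d+3}\Delta$ to $\int|\hat m-m|\,w$. Truncation contributes at most

$$
C\sum_j\int E\{|\xi_j(z+U)|-\rho\}_+\,w(z)\,dz\le C/\rho .
$$

Here we used $|\xi_j(z+U)|\le C(|z|+|U|)$, the bound $\int_{|z|>c\rho}|z|w(z)\,dz\le C/\rho$, and $E|U|^2\le C$. These bounds are uniform over $\mathcal F$. Therefore

$$Q(\hat f)\le C(\rho^{d+3}\Delta+\rho^{-1}). \tag{C.2}$$

*Deconvolution.* From now on, $\xi$, $\Theta$ and $\tilde g_j$ refer to $\tilde f=\hat f$. Fix a Schwartz function $k$ with integral one whose Fourier transform is supported in the open unit ball, and let $k_T(s)=T^dk(Ts)$. Let $\mu$ be the law of $U$. Define $\psi$ by $\psi*\mu=k_T$, dividing the Fourier transforms.

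The Fourier transform of $\psi$ is supported in the ball of radius $T$. By the moment condition, its derivatives of order at most $d+2$ are bounded by $C\omega(T)^{-d-3}$. Hence

$$\int\psi=1,\qquad |\psi(z)|\le CT^d\omega(T)^{-d-3}w(z).$$

Because $\Theta$ is Lipschitz,

$$\int\psi(z-s)\,E\Theta(z+U)\,dz=\int k_T(v-s)\,\Theta(v)\,dv=\Theta(s)+O(1/T).$$

Subtract the same identity at $s=0$ and use (C.1). For any vector $b$,

$$|\Theta(s)|\le\frac CT+\Big|\int\{\psi(z-s)-\psi(z)\}\{m(z;\hat f)-b\}\,dz\Big| .$$

Taking the infimum over $b$ gives, uniformly for $s$ in any fixed ball,

$$|\Theta(s)|\le C\{T^{-1}+T^d\omega(T)^{-d-3}Q(\hat f)\}. \tag{C.3}$$

*Recovering the effects.* Take $s=g_j(t)$ with $|t|\le R$. For $k\ne j$ we have $s\in\Sigma_k$, so $\xi_k(s)=0$. Thus $\Theta(s)=\tilde g_j\{\xi_j(s)\}-g_j(t)$. The $j$th coordinate of this vector is $\xi_j(s)-t$. Since $\tilde g_j$ is Lipschitz, it follows that $|\tilde g_j(t)-g_j(t)|\le C|\Theta(s)|$. Together with (C.2) and (C.3), this proves (4.2). ∎

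#### C.2 The upper bound in part (b)

Let $\hat p_j$ be the sample mean of $X_j$ on each cube of a grid of side $h\le1$, and zero on empty cubes. Fix $r\ge1$. There are three sources of error.

- The region $|z|>r$ contributes at most $Cr^{-2}$ to $\Delta$.
- Within the cube containing $z$, the risk differs from $p_j(z)$ by at most $\operatorname{pr}\{|\lambda_j(z+U)|\le Ch\}$. Since $\lambda$ is bi-Lipschitz, this probability has integral at most $Cr^{d-1}h$ over $|z|\le r$.
- A cube meeting $\{|z|\le r\}$ has probability at least $ch^dr^{-\kappa}$. If it contains $n_0$ observations, the expected sampling error is at most $CE(n_0+1)^{-1/2}\le C(nh^dr^{-\kappa})^{-1/2}$.

Take $r=n^{1/(d^2+d+\kappa+4)}$ and $h=r^{-d-1}$. Then $E\Delta\le Cr^{-2}$. With $\rho=r^{2/(d+4)}$, we obtain $E(\rho^{d+3}\Delta+\rho^{-1})\le Cn^{-c}$.

On $\mathcal P_\kappa$ we have $\omega(T)\ge\kappa^{-1}e^{-\kappa T^2}$. Taking $T$ to be a sufficiently small multiple of $(\log n)^{1/2}$ in (4.2) gives $E\,\ell(\hat f,f)\le C(\log n)^{-1/2}$, uniformly over $\mathcal P_\kappa$. ∎

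#### C.3 The lower bound in part (b)

Choose $i\ne j$ with $L_{ij}>0$. Let $f^h\in\mathcal F$ have the single nonzero effect

$$f^h_{j\to i}(t)=\frac{L_{ij}h}{2\pi}\sin\frac{2\pi t}{h}.$$

Let $S$ and $S'$ be the vectors of Proposition 1 for $f^1$, and let $D\ge1$ bound their norms. Let $\varepsilon_0$ be standard normal. By rescaling Proposition 1, the effects $f^h$ with errors $\varepsilon_0-hS$ give the same observed law as zero effects with errors $\varepsilon_0-hS'$.

These error laws do not belong to the class, so we modify them. In both structures, replace the error with probability $\alpha$ by a draw from $N(0,I/2)$, where

$$\alpha=\frac1{2n},\qquad h=\frac1{2D\{\log(4n)\}^{1/2}} .$$

Each modified characteristic function has the form

$$e^{-|\theta|^2/2}\big\{(1-\alpha)\phi(h\theta)+\alpha e^{|\theta|^2/4}\big\},$$

where $\phi$ is the characteristic function of $-S$ or $-S'$. If $|\theta|\le1/(Dh)$, then $\operatorname{Re}\phi(h\theta)\ge\cos1>1/2$, so the factor in braces has modulus at least $1/2$. If $|\theta|\ge1/(Dh)$, then $\alpha e^{|\theta|^2/4}\ge2$, so its modulus is at least one.

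The moments of both error laws are bounded uniformly in $n$. With a common admissible density for $Z$, both models therefore lie in $\mathcal P_\kappa$ when $\kappa$ is sufficiently large.

The two laws of the sample differ in total variation by at most $n\alpha=1/2$, while $\ell(f^h,0)=L_{ij}h/(2\pi)$. Under at least one of the two models, any estimator thus has loss at least $L_{ij}h/(4\pi)$ with probability at least $1/4$. Since $h\asymp(\log n)^{-1/2}$, this proves the lower bound. ∎
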